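# Exact minimax error for the conditional hazard function at a typical Gaussian curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the second-order accuracy sought by functional local linear hazard estimates can be improved. The covariate is a Gaussian element of a Hilbert space, with known law. The hazard is bounded, Lipschitz in time, and has an $M$-Lipschitz gradient in the covariate. If the covariance eigenvalues are equivalent to a multiple of $j^{-\alpha}$, the minimax absolute error at almost every curve $x$ is equivalent to
$$\frac M4\Big(\frac{\alpha+2^{1/\alpha}}{\alpha+1}\Big)^{\alpha}r_n^2,$$
where the ball of radius $r_n$ around $x$ has probability $1/n$. The constant is governed by a ball that is not centred at $x$. An estimator confined to a ball around $x$ reaches it only if that ball holds polynomially many curves. Conditionally on the observed curves, second-order accuracy is impossible: the minimax error is then of order $r_n^{2-1/\alpha}$.

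AMS Subject Classification: 62G05, 62G15, 62C20, 62N02.

Key words and phrases: Functional data, Conditional hazard function, Local linear estimation, Exact minimax constant.

## 1. INTRODUCTION

In nonparametric statistics for curves, accuracy is usually described through the probability $\phi_x(r)$ of a small ball around the curve $x$ of interest (see Ferraty and Vieu [13]). For the conditional hazard function, the kernel estimate was studied by Ferraty et al. [12].

Local linear methods aim at a bias of second order in the bandwidth $h_K$ (see Barrientos-Marin et al. [2], Berlinet et al. [3] and Ferraty and Nagy [11]). Merouan et al. [17] studied the quadratic error of a local linear hazard estimate. Bouanani, Guendouzi and Chemikh [5] stated its limit law, with a bias term of order $h_K^2$, and deduced confidence intervals. They require $n\phi_x(h_K)\to\infty$. Hence $h_K^2$ is at best of order $r_n^2$, where $n\phi_x(r_n)=1$.

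Concerning optimality, local linear smoothing is nearly minimax for a real covariate (Fan [10]), and Young [20] obtained exact pointwise risks as the Euclidean dimension grows. For functional covariates, Mas [15] proved lower bounds excluding polynomial rates. Chagny and Roche [6] and Meister [16] found minimax rates, up to constants, for smoothness of order at most one. We know of no earlier exact constant for second-order smoothness at a typical curve.

This paper gives three results for Gaussian covariates with known law and hazards with a Lipschitz gradient.

1. Under mild conditions on the spectrum and on $x$, the minimax error is equivalent to $\frac M4\sup(r^2-2\|c-x\|^2)$, the supremum running over all balls $B(c,r)$ of probability at most $1/n$. In particular, the order $r_n^2$ cannot be improved.
2. For polynomial spectra we evaluate this expression at almost every $x$. It exceeds the bound $Mr_n^2/4$ given by a perturbation centred at $x$. We also find the exact loss caused by using only the responses of the curves in a ball around $x$, as the estimator of [5] does.
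3. In the same setting, the minimax error given the curves has the larger order $r_n^{2-1/\alpha}$.

Several ideas are borrowed. The link between estimation and optimal recovery is developed by Donoho [9]. Comparing two Taylor expansions at a third point comes from the extension theory of Wells [19] and Le Gruyer [14]. The concentration argument in Lemma 4 is that of Arias-de-Reyna et al. [1]. The role of relative entropy in Lemma 5 is familiar from importance sampling (Chatterjee and Diaconis [7]). The asymptotics of $r_n$ belong to the theory of randomly centred small balls (Dereich [8]), and we claim no novelty for them. Robins and Ritov [18] showed, in a different problem, that conditioning on the covariates can be costly.

The model and the estimator are presented in section 2, and the hypotheses in section 3. Section 4 contains the main results. Confidence intervals are treated in section 5 and examples in section 6. The lemmas are proved in section 7.

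## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathfrak F\times[0,\infty)$, where $\mathfrak F$ is an infinite-dimensional separable Hilbert space. The law $P$ of $X$ is centred Gaussian. Its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and we write $z_j=\langle z,e_j\rangle$. The conditional hazard $h^z(t)$ satisfies
$$S^z(t):=\mathbb P(Y>t\mid X=z)=\exp\Big(-\int_0^th^z(u)\,du\Big).$$
The target is $h^x(y)$, for fixed $x\in\mathfrak F$ and $y>0$. Balls are closed, $\phi_x(r)=P(B(x,r))$, and $r_n\to0$ is defined by $\phi_x(r_n)=1/n$.

We call an estimator **$h_K$-local** if it depends only on the curves and on the responses $Y_i$ with $\|X_i-x\|\le h_K$. Here $h_K\in(0,\infty]$ is deterministic, and $h_K=\infty$ allows every estimator. With the Hilbert distance, the estimator of [5] is $h_K$-local for every locating function $\beta$ and every kernel supported in $[-1,1]$.

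Our estimator is built from a probability $Q$ with bounded support and bounded density with respect to $P$. For $Z\sim Q$, put
$$m=\mathbb EZ-x,\qquad c=x-m,\qquad \Phi(Q)=\mathbb E\|Z-x\|^2+\|m\|^2 .$$
Thus $x$ is the midpoint of $c$ and the barycentre of $Q$. For $0<\eta<1/2$, let $\Pi$ be the projection on the span of $\{e_j:\lambda_j\ge\eta\}$, and let $Jz=z+\eta\Pi(c-z)$. Denote by $p_0$ and $p_1$ the $P$-densities of $Z$ and $JZ$. For a time bandwidth $h_T$ and a constant $s_0>0$, define
$$\widehat h_k=\frac{(nh_T)^{-1}\sum_ip_k(X_i)\mathbb 1\{y<Y_i\le y+h_T\}}{\max\big(s_0,\ n^{-1}\sum_ip_k(X_i)\mathbb 1\{Y_i>y\}\big)},\qquad k=0,1,\tag{1}$$
$$\widehat h=\widehat h_0+\frac{\widehat h_1-\widehat h_0}{2\eta}.\tag{2}$$
Formula (2) extrapolates linearly, halfway from the curves towards $c$.

## 3. HYPOTHESES AND NOTATIONS

**(H1): On the regularity of the model.** Fix $\Lambda,M>0$. The hazard belongs to the class $\mathcal H$ defined by the following conditions, for all $z,z'\in\mathfrak F$ and $t,t'\in[0,y+1]$.

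- i) $0\le h^z(t)\le\Lambda$ and $|h^z(t)-h^z(t')|\le\Lambda|t-t'|$.
- ii) The map $z\mapsto h^z(t)$ is Fréchet differentiable, and $\|\nabla h^z(t)-\nabla h^{z'}(t)\|\le M\|z-z'\|$.

As in [3, 11], smoothness is imposed on the functional itself, whereas [5] imposes it on averages given $\beta$. Taylor's inequality at $z-\nabla h^z(t)/M$ gives $\|\nabla h^z(t)\|^2\le2M\Lambda$. Therefore
$$f(z):=h^z(y)\qquad\text{and}\qquad S(z):=S^z(y)$$
have bounded, Lipschitz gradients, uniformly over $\mathcal H$. We take $s_0=e^{-\Lambda y}/2$, so that $S\ge2s_0$.

**(H2): On the distribution of the functional variable.**

- i) $j^{-1}\log\lambda_j\to0$.
- ii) $\sum_j\lambda_j^{-b}(\lambda_j+x_j^2)<\infty$ for some $b\in(0,1)$.

If $\sum_j\lambda_j^{1-b}<\infty$, then ii) holds for $P$-almost every $x$. Polynomial and stretched exponential spectra are therefore covered.

**(H3): On polynomial spectra and typical curves.** For some $\alpha>1$ and $\lambda_*>0$,
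$$\lambda_j\sim\lambda_*j^{-\alpha},\qquad \frac1k\sum_{j\le k}\frac{x_j^2}{\lambda_j}\longrightarrow1 .$$

The second condition holds for $P$-almost every $x$, by the law of large numbers. Summation over dyadic blocks shows that (H3) implies (H2) and $\sum_{j>d}x_j^2\asymp d^{1-\alpha}$.

The minimax error and its conditional version are
$$\mathcal R_n(h_K)=\inf_{\widetilde h\ h_K\text{-local}}\ \sup_{\mathcal H}\mathbb E|\widetilde h-h^x(y)|,\qquad
\mathcal R_n^{c}=\inf_{\widetilde h}\ \sup_{\mathcal H}\mathbb E\big[|\widetilde h-h^x(y)|\ \big|\ X_1,\dots,X_n\big].$$
All constants and remainder terms below are uniform over $\mathcal H$.

- **Remark 1.** Estimators may depend on $P$, and ours do. The lower bounds hold a fortiori when $P$ is unknown. They use hazards constant in time, so further smoothness in time would change none of the results.

## 4. MAIN RESULTS

The results involve the quantities
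$$\Delta(q)=\sup\big\{r^2-2\|c-x\|^2:\ c\in\mathfrak F,\ r\ge0,\ P(B(c,r))\le q\big\},$$
$$D_k(a)=\frac{(\alpha+a^{1/\alpha})^{\alpha-1}(\alpha+ka^{1/\alpha-1})}{(\alpha+1)^\alpha},\qquad 1\le a\le2 .$$
The derivative $D_k'(a)$ has the sign of $a-k$. So $D_1$ increases strictly from $D_1(1)=1$, and $D_2$ decreases strictly. Put
$$\tau^*=1-D_1(2)^{-1/(\alpha-1)}>0 .$$
For $0\le\tau\le\tau^*$, let $a(\tau)$ solve $D_1(a)=(1-\tau)^{1-\alpha}$. For $\tau>\tau^*$, let $a(\tau)=2$.

**Theorem 1.** *Under (H1) and (H2),*
$$\mathcal R_n(\infty)\sim\frac M4\,\Delta(1/n),\qquad\text{and}\qquad r_n^2\le\Delta(1/n)\le2r_n^2 .$$

**Theorem 2.** *Under (H1) and (H3),*
$$\mathcal R_n(\infty)\sim\frac M4\Big(\frac{\alpha+2^{1/\alpha}}{\alpha+1}\Big)^{\alpha}r_n^2,\tag{3}$$
*where*
$$r_n^2\sim\varrho_n^2:=\lambda_*\Big(\frac{(\alpha+1)\pi}{\alpha^2\sin(\pi/\alpha)}\Big)^{\alpha}\Big(\frac{\alpha-1}{2\log n}\Big)^{\alpha-1}.$$
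*If $n\phi_x(h_K)=n^{\tau+o(1)}$ with $0<\tau<1$, then*
$$\mathcal R_n(h_K)\sim\frac M4D_2(a(\tau))\,r_n^2 .\tag{4}$$
*This agrees with (3) if and only if $\tau\ge\tau^*$. If $n\phi_x(h_K)=n^{o(1)}$, then*
$$\liminf_{n\to\infty}\frac{\mathcal R_n(h_K)}{r_n^2}\ge\frac M4\,\frac{\alpha+2}{\alpha+1},\tag{5}$$
*which is strictly larger than the constant in (3).*

**Theorem 3.** *Under (H1) and (H3), there is a constant $C$ such that, on events whose probability tends to one,*
$$C^{-1}r_n^{2-1/\alpha}\le\mathcal R_n^c\le Cr_n^{2-1/\alpha}.$$

- **Remark 2.** Under (H3), a power of $\log n$ observations suffices to average the noise below $r_n^2$. By (5), no locating function or kernel makes a neighbourhood of that size efficient.
- **Remark 3.** Theorems 2 and 3 are compatible because the least favourable hazard in $\mathcal R_n^c$ may depend on the observed curves.

For the proofs, put
$$A=12+40/b,\qquad \underline q_n=r_n^{A}/n,\qquad\overline q_n=r_n^{-A}/n .$$
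We call a sequence $(Q_n)$ *admissible* if, for large $n$:

- (A1) $Q_n$ is carried by $B(x,R_n)$, with $R_n=O(r_n)$;
- (A2) $Q_n\le P/\overline q_n$;
- (A3) $\sup\{\operatorname{Var}_{Q_n}F:\ F\text{ is 1-Lipschitz}\}=o(r_n^2)$.

Theorem 1 rests on four lemmas.

**Lemma 1.** *Let $r>0$ and $2\|c-x\|^2\le r^2\le2\Lambda/M$. There are two hazards in $\mathcal H$ that coincide outside $B(c,r)$ and whose values at $(x,y)$ differ by at least $\frac M2(r^2-2\|c-x\|^2)$. Consequently,*
$$\mathcal R_n(h_K)\ge\frac M4\big(r^2-2\|c-x\|^2\big)\Big(1-nP\big(B(c,r)\cap B(x,h_K)\big)\Big).$$

**Lemma 2.** *Assume (H1) and (H2), and let $(Q_n)$ be admissible. Take $\eta=r_n^{10/b}$ and $h_T=\eta r_n^3$. Then the estimator (2) is $(1+2\eta)R_n$-local. For each hazard in $\mathcal H$ there is a number $\overline h$ with*
$$\mathbb E|\widehat h-\overline h|=O(r_n^3),\qquad|\overline h-h^x(y)|\le\frac M4\Phi(Q_n)+o(r_n^2).$$

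**Lemma 3.** *Assume (H2).*

- *i) Fix $C_0,\varepsilon,A'>0$. For large $n$, every Borel set $E\subset B(x,C_0r_n)$ satisfies*
$$P\{z:\operatorname{dist}(z,E)\le\varepsilon r_n\}\ge r_n^{-A'}P(E).$$
- *ii) For large $n$ we have $\overline q_n<1$, and every ball with $P(B(c,r))\le\overline q_n$ and $r^2\ge2\|c-x\|^2$ has $r\le7r_n$ and lies in $B(x,12r_n)$. Moreover $\Delta(\overline q_n)-\Delta(\underline q_n)=o(r_n^2)$.*

**Lemma 4.** *Under (H2), for large $n$ there is a ball $B_n$ of probability $\overline q_n$ such that $x$ is the midpoint of its centre and the barycentre of $Q_n=P(\cdot\mid B_n)$. The sequence $(Q_n)$ is admissible and $\Phi(Q_n)\le\Delta(\overline q_n)$.*

**Proof of Theorem 1.** Taking $c=x$ gives $\Delta(1/n)\ge r_n^2$. If $P(B(c,r))\le1/n$ and $g=\|c-x\|$, then $r\le r_n+g$, because $\phi_x$ is strictly increasing. Hence
$$r^2-2g^2\le(r_n+g)^2-2g^2\le2r_n^2 .$$
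Lemmas 1 to 4 give
$$\frac M4\Delta(\underline q_n)(1-r_n^A)\le\mathcal R_n(\infty)\le\frac M4\Delta(\overline q_n)+o(r_n^2).$$
By Lemma 3 ii), both sides are equivalent to $\frac M4\Delta(1/n)$. ∎

**Lemma 5.** *Assume (H3), and fix $a\in[1,2]$ and $\theta>0$. There are points $c=c_n$ and numbers $V=V_n>0$ such that*
$$v_k:=V+k\|c-x\|^2\sim\theta^{1-\alpha}D_k(a)\varrho_n^2\qquad(k=1,2,4),$$
*with the following properties.*

- *i) $\mathbb P(\|X-c\|^2\le v_4,\ \|X-x\|^2\le v_1)\le n^{-\theta+o(1)}$. The first constraint may be dropped if $a=1$, and the second if $a=2$.*
- *ii) There are probabilities $Q_n\le n^{\theta+o(1)}P$, carried by balls around $x$ of squared radius $(1+o(1))v_1$, with $\Phi(Q_n)\sim v_2$. Uniformly over 1-Lipschitz $F$, $\operatorname{Var}_{Q_n}F=o(\varrho_n^2)$.*

**Proof of Theorem 2.** Suppose $\phi_x(h_K)=n^{-\theta_0+o(1)}$ with $\theta_0>0$, and apply Lemma 5 with $a=1$. For $\theta>\theta_0$, part i) gives $h_K^2\ge v_1$ eventually. For $\theta<\theta_0$, part ii) gives $h_K^2\le(1+o(1))v_1$. Hence $h_K^2\sim\theta_0^{1-\alpha}\varrho_n^2$. In particular $r_n\sim\varrho_n$, and the bandwidths in (4) and (5) satisfy
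$$h_K^2\sim(1-\tau)^{1-\alpha}r_n^2,$$
with $\tau=0$ in (5).

*Lower bounds.* If $\tau<\tau^*$, choose $a\in(a(\tau),2)$, and then $\theta>1$ so close to 1 that $\theta^{1-\alpha}D_1(a)>(1-\tau)^{1-\alpha}$. Then $h_K^2\le v_1$ eventually. If $\tau\ge\tau^*$ or $h_K=\infty$, take $a=2$ and any $\theta>1$. In all cases, Lemma 5 i) gives
$$nP\big(B(c,\sqrt{v_4})\cap B(x,h_K)\big)\to0 .$$
Since $v_4-2\|c-x\|^2=v_2$, Lemma 1 yields $\mathcal R_n(h_K)\ge(1-o(1))Mv_2/4$. Let $\theta\downarrow1$ and, in the first case, $a\downarrow a(\tau)$.

*Upper bounds.* If $\tau>0$, choose $a\in[1,a(\tau))$, and then $\theta<1$ so close to 1 that $\theta^{1-\alpha}D_1(a)<(1-\tau)^{1-\alpha}$. The sequence of Lemma 5 ii) is admissible, since $\overline q_n=n^{-1+o(1)}$. By Lemma 2, the estimator (2) is eventually $h_K$-local and has error at most $(1+o(1))Mv_2/4$. Let $\theta\uparrow1$ and $a\uparrow a(\tau)$. For $h_K=\infty$, take $a=2$ and let $\theta\uparrow1$.

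The constants in (3) and (5) are $\frac M4D_2(2)$ and $\frac M4D_2(1)$. ∎

**Lemma 6.** *Under (H3), with probability tending to one, there are two hazards in $\mathcal H$ that coincide at $X_1,\dots,X_n$ and whose values at $(x,y)$ differ by at least $C^{-1}r_n^{2-1/\alpha}$.*

**Lemma 7.** *Under (H1) and (H3), there is an estimator whose maximal conditional error over $\mathcal H$ is at most $Cr_n^{2-1/\alpha}$, with probability tending to one.*

**Proof of Theorem 3.** The two hazards of Lemma 6 give the responses the same conditional law. The triangle inequality then gives the lower bound. The upper bound is Lemma 7. ∎

## 5. CONFIDENCE INTERVALS

Fix $\xi\in(0,1/2)$. Let $\ell_n(h_K)$ be the infimum of the numbers $\ell$ for which some $h_K$-local estimator satisfies
$$\inf_{\mathcal H}\mathbb P\big(h^x(y)\in[\widetilde h-\ell,\widetilde h+\ell]\big)\ge1-\xi .$$
Define $\ell_n^c$ in the same way, with arbitrary estimators and with probabilities conditional on the curves.

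**Corollary 1.** *Under their respective hypotheses, Theorems 1, 2 and 3 hold with $\ell_n(h_K)$ and $\ell_n^c$ in place of $\mathcal R_n(h_K)$ and $\mathcal R_n^c$.*

**Proof.** Each lower bound uses two hazards under which the available data have total variation distance $o(1)$. An interval shorter than the gap between the two targets cannot cover both. Its two coverage probabilities then sum to at most $1+o(1)<2(1-\xi)$. For the upper bounds, apply Markov's inequality to $|\widehat h-\overline h|$ in Lemma 2, and to the conditional error in Lemma 7. ∎

Thus the optimal unconditional half-length does not depend, to first order, on the confidence level. Under (H3), conditional coverage costs a factor of order $r_n^{-1/\alpha}$.

## 6. ILLUSTRATION

For Brownian motion in $L^2[0,1]$ we have $\alpha=2$ and $\lambda_*=\pi^{-2}$. At almost every path,
$$r_n^2\sim\frac9{32\log n},\qquad\mathcal R_n(\infty)\sim\frac{(3+2\sqrt2)M}{64\log n},\qquad\tau^*=1-\frac9{5+3\sqrt2}.$$
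The following values are computed from Theorems 2 and 3.

| $\alpha$ | $\lim\mathcal R_n(\infty)/(Mr_n^2)$ | bound (5) divided by $M$ | $\tau^*$ | order of $\mathcal R_n(\infty)$ | order of $\mathcal R_n^c$ |
|---|---|---|---|---|---|
| 3/2 | 0.343 | 0.350 | 0.038 | $(\log n)^{-1/2}$ | $(\log n)^{-1/3}$ |
| 2 | 0.324 | 0.333 | 0.026 | $(\log n)^{-1}$ | $(\log n)^{-3/4}$ |
| 4 | 0.290 | 0.300 | 0.009 | $(\log n)^{-3}$ | $(\log n)^{-21/8}$ |

A perturbation centred at $x$ gives only the constant $0.25$.

**Conclusion.** At a typical curve of these designs, the order $r_n^2$ suggested by the local linear limit law is the best possible over $\mathcal H$, and (3) gives its constant. This order cannot be guaranteed conditionally on the curves. We have not treated the estimation of the covariance used in the weights (1).

## 7. APPENDIX

We use two standard facts about Gaussian measures. The first is log-concavity [4]: if a Borel set $E$ contains all midpoints of pairs from Borel sets $E_0$ and $E_1$, then $P(E)^2\ge P(E_0)P(E_1)$. The second is the Poincaré inequality: a 1-Lipschitz function has variance at most the largest covariance eigenvalue. We also use the identity
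$$\mathbb Ee^{-\gamma\|X-c\|^2/2}=\exp\Big(-\frac12\sum_j\Big[\log(1+\gamma\lambda_j)+\frac{\gamma c_j^2}{1+\gamma\lambda_j}\Big]\Big),\tag{6}$$
and the following inequality, valid for $D\ge s_0$ and $0\le N\le\Lambda D$:
$$\Big|\frac{\widehat N}{\max(s_0,\widehat D)}-\frac ND\Big|\le\frac{|\widehat N-N|+\Lambda|\widehat D-D|}{s_0}.\tag{7}$$

**Proof of Lemma 1.** Define
$$\psi_r(u)=\begin{cases}r^2/4-u^2/2,&0\le u\le r/2,\\ (r-u)^2/2,&r/2\le u\le r,\\ 0,&u\ge r.\end{cases}$$
The function $z\mapsto\psi_r(\|z-c\|)$ is continuously differentiable. Its Hessian is $-I$ in the inner ball. In the annulus it has radial eigenvalue $1$ and tangential eigenvalue $-(r-u)/u\in[-1,0]$. So its gradient is 1-Lipschitz. Also, $\psi_r(u)\ge r^2/4-u^2/2$ for all $u\ge0$.

The hazards $h_\pm^z(t)=\Lambda/2\pm M\psi_r(\|z-c\|)$ therefore have the stated properties. Under these two hazards, the data available to an $h_K$-local estimator can be coupled to agree unless some curve falls in $B(c,r)\cap B(x,h_K)$. The triangle inequality gives the bound. ∎

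**Proof of Lemma 2.** Write $r=r_n$, $Q=Q_n$, $U=Z-x$ and $v(z)=\Pi(c-z)$. On $B(x,R_n)$ we have $\|v\|\le2R_n$, which proves locality.

**Claim 1:** $p_1\le C/\overline q_n$.

The map $J$ acts on $d$ coordinates, where $d\eta\le\sum_j\lambda_j$. Its Jacobian $(1-\eta)^d$ is therefore bounded below. For $z\in B(x,R_n)$,
$$\sum_{j\le d}\frac{(Jz)_j^2-z_j^2}{\lambda_j}\le2\|z\|\|v(z)\|+\eta\|v(z)\|^2=O(1).$$
A change of variables gives $P(E)\le CP(JE)$ for Borel $E\subset B(x,R_n)$. With (A2), this yields $Q(J^{-1}F)\le CP(F)/\overline q_n$ for every Borel set $F$.

**Claim 2:** $\mathbb E\|(I-\Pi)(c-Z)\|=O(r^3)$.

By (6) and (H2) ii), for every $\gamma>0$,
$$\exp(-C\gamma^{1-b})\le\mathbb Ee^{-\gamma\|X-x\|^2/2}\le n^{-1}+e^{-\gamma r^2/2}.$$
Take $\gamma=r^{-4/b}$, so that $\gamma^{1-b}=\gamma r^4$. It follows that $\log n\le r^{-4/b}$ for large $n$.

Since $Q\le nP$, Jensen's inequality gives
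$$\exp\frac{\mathbb E\|(I-\Pi)Z\|^2}{4\eta}\le n\prod_{\lambda_j<\eta}\Big(1-\frac{\lambda_j}{2\eta}\Big)^{-1/2}\le n\exp\sum_{\lambda_j<\eta}\frac{\lambda_j}{2\eta}.$$
Now $\eta\log n\le r^6$ and $\sum_{\lambda_j<\eta}(\lambda_j+x_j^2)\le C\eta^b=Cr^{10}$. Hence $\mathbb E\|(I-\Pi)U\|=O(r^3)$. The claim follows from $c-Z=-(U+\mathbb EU)$.

*Stochastic error.* Put
$$\varphi(s)=\frac{\mathbb E[(fS)(Z+sv(Z))]}{\mathbb E[S(Z+sv(Z))]},\qquad\overline h=\varphi(0)+\frac{\varphi(\eta)-\varphi(0)}{2\eta}.$$
By (H1),
$$\frac{S^z(y)-S^z(y+h_T)}{h_T}=S(z)\big(f(z)+O(h_T)\big),\tag{8}$$
and the left side is at most $\Lambda S(z)$. By (A2) and Claim 1, the numerator of (1) has standard deviation $O(r^{A/2}/h_T)$, and the average in its denominator has standard deviation $O(r^{A/2})$. So (7) gives
$$\mathbb E|\widehat h_k-\varphi(k\eta)|=O(r^{A/2}/h_T+h_T)=O(\eta r^3).$$
Therefore $\mathbb E|\widehat h-\overline h|=O(r^3)$.

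*Effect of survival weighting.* The numerator and denominator of $\varphi$ have derivatives of size $O(r)$, with Lipschitz constants $O(r^2)$. Hence
$$\overline h=\varphi(0)+\tfrac12\varphi'(0)+O(\eta r^2).$$
With all functions evaluated at $Z$,
$$\varphi(0)=\mathbb Ef+\frac{\operatorname{Cov}(f,S)}{\mathbb ES},$$
$$\varphi'(0)=\mathbb E\langle\nabla f,v\rangle+\frac{\operatorname{Cov}(S,\langle\nabla f,v\rangle)+\mathbb E[(f-\varphi(0))\langle\nabla S,v\rangle]}{\mathbb ES}.$$
By (A3), $f$ and $S$ have standard deviations $o(r)$, while $\|v\|=O(r)$. Both fractions are thus $o(r^2)$. With Claim 2, we obtain
$$\overline h=\mathbb E\big[f(Z)+\langle\nabla f(Z),W-Z\rangle\big]+o(r^2),\qquad W=\frac{Z+c}2 .$$

*Main term.* We have $W-Z=-(U+m)/2$ and $W-x=(U-m)/2$, so $\mathbb EW=x$. Expanding $f(W)$ at $Z$ and at $x$ gives
$$\big|f(W)-f(Z)-\langle\nabla f(Z),W-Z\rangle\big|\le\frac M8\|U+m\|^2,\qquad|\mathbb Ef(W)-f(x)|\le\frac M8\mathbb E\|U-m\|^2 .$$
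By the parallelogram identity, the expectations of these two bounds add up to $\frac M4\Phi(Q)$. ∎

**Proof of Lemma 3.** i) Let $k=\#\{j:\lambda_j\ge r_n^2\}$. By (H2) i),
$$2\log(1/r_n)<\log(1/\lambda_{k+1})=o(k).$$
Choose a $(k-1)$-dimensional subspace of $\operatorname{span}(e_1,\dots,e_k)$ orthogonal to $\sum_{j\le k}x_je_j/\lambda_j$, and let $\Pi'$ be the projection on it. Put $s=\min(1,\varepsilon/C_0)$ and $u=s\Pi'(z-x)$.

The map $z\mapsto z+u$ moves points of $E$ by at most $\varepsilon r_n$, and its Jacobian is $(1+s)^{k-1}$. For $z\in E$, orthogonality gives
$$\sum_{j\le k}\frac{(z_j+u_j)^2-z_j^2}{\lambda_j}=\sum_{j\le k}\frac{2(z_j-x_j)u_j+u_j^2}{\lambda_j}\le3C_0^2 .$$
The image of $E$ thus has probability at least $e^{-3C_0^2/2}(1+s)^{k-1}P(E)$. The factor in front of $P(E)$ eventually exceeds $r_n^{-A'}$.

ii) Part i), applied to $B(x,r_n)$, gives $\phi_x(2r_n)>\overline q_n$. So a ball as in the statement satisfies
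$$\sqrt2\|c-x\|\le r\le\|c-x\|+2r_n .$$
This implies $\|c-x\|\le5r_n$ and $r\le7r_n$.

Fix $\varepsilon\in(0,1)$. If $r>\varepsilon r_n$, part i) with $A'=2A$ gives $P(B(c,r-\varepsilon r_n))\le\underline q_n$. Hence
$$r^2-2\|c-x\|^2\le\Delta(\underline q_n)+14\varepsilon r_n^2 .$$
This bound is trivial if $r\le\varepsilon r_n$. Taking the supremum finishes the proof. ∎

**Proof of Lemma 4.** The probability densities $p$ with $0\le p\le1/\overline q_n$ form a convex, weakly compact subset of $L^2(P)$. The functional $\Phi$ is convex and norm continuous on this set, so it has a minimizer $Q$. Let $m$ and $c$ be associated with $Q$ as in section 2.

By the first-order condition, the density of $Q$ minimizes
$$\int\big(\|z-x\|^2+2\langle m,z-x\rangle\big)p\,dP=\int\|z-c\|^2p\,dP-\|m\|^2$$
over the same set. Since $\|X-c\|$ has a continuous law, $Q=P(\cdot\mid B_n)$ for a ball $B_n=B(c,r)$ of probability $\overline q_n$. Moreover,
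$$0\le\Phi(Q)=\mathbb E\|Z-c\|^2-2\|c-x\|^2\le r^2-2\|c-x\|^2\le\Delta(\overline q_n).$$
Condition (A2) is clear, and (A1) follows from Lemma 3 ii).

For (A3), let $F$ be 1-Lipschitz with $Q$-median $\mu$, and fix $\varepsilon>0$. Put
$$E_0=B_n\cap\{F\le\mu\},\qquad E_1=B_n\cap\{F\ge\mu+\varepsilon r_n\}.$$
Suppose $E_1$ is not empty. Midpoints of pairs from $E_0$ and $E_1$ lie in $B(c,r')$, where $r'^2=r^2-\varepsilon^2r_n^2/4$. Since $r-r'\ge\varepsilon^2r_n/56$, Lemma 3 i) gives $Q(B(c,r'))\le r_n$ for large $n$. Log-concavity then yields $Q(E_1)\le2r_n^2$.

The same argument applies to $-F$, and $|F-\mu|\le14r_n$ on $B_n$. Thus $\operatorname{Var}_QF\le\varepsilon^2r_n^2+O(r_n^4)$, uniformly in $F$. ∎

**Proof of Lemma 5.** Put $\nu=1/\alpha$ and $N(\gamma)=(\lambda_*\gamma)^\nu\pi\nu/\sin(\pi\nu)$. Let $\omega_j$ be either $1$ or $x_j^2/\lambda_j$. By (H3), the function $\Omega(u)=\sum_{\lambda_j\ge u}\omega_j$ is at most $Cu^{-\nu}$, and is equivalent to $(\lambda_*/u)^\nu$ as $u\to0$. For the functions $F$ below, dominated convergence gives, as $\gamma\to\infty$,
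$$\sum_j\omega_jF(\gamma\lambda_j)=\int_0^\infty F'(u)\Omega(u/\gamma)\,du\sim(\lambda_*\gamma)^\nu\int_0^\infty F'(u)u^{-\nu}du=C_FN(\gamma).\tag{9}$$
The beta integrals give these values:

| $F(u)$ | $\log(1+u)$ | $u/(1+u)$ | $u/(1+u)^2$ | $u^2/(1+u)^2$ |
|---|---|---|---|---|
| $C_F$ | $\alpha$ | $1$ | $\nu$ | $1-\nu$ |

Let $G$ be the Gaussian law with independent coordinates, means $x_j+m_j$ and variances $\sigma_j^2$, where
$$m_j=-\frac{x_j}{1+a\gamma\lambda_j},\qquad\sigma_j^2=\frac{\lambda_j}{1+\gamma\lambda_j}.$$
Put $c=x-m$ and $V=\sum_j\sigma_j^2$. By (9),
$$V\sim N(\gamma)/\gamma,\qquad\|m\|^2\sim\nu a^{\nu-1}V .$$
The relative entropy of $G$ with respect to $P$ is
$$\mathrm{KL}=\frac12\sum_j\Big[\log(1+\gamma\lambda_j)-\frac{\gamma\lambda_j}{1+\gamma\lambda_j}+\frac{(x_j+m_j)^2}{\lambda_j}\Big]\sim\frac{\alpha-1}{2\alpha}(\alpha+a^\nu)N(\gamma).$$
Choose $\gamma$ so that the last expression equals $\theta\log n$. Substitution gives the stated equivalents of $v_k$, and $\gamma V\asymp\log n$.

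Completing the square shows that $dG/dP$ is proportional to
$$\exp\Big(-\frac\gamma2\big[(2-a)\|z-x\|^2+(a-1)\|z-c\|^2\big]\Big).$$
Under $G$, the two squared norms have means $v_1$ and $v_4$. Therefore
$$\log\frac{dG}{dP}(z)=\mathrm{KL}-\frac\gamma2\Big[(2-a)\big(\|z-x\|^2-v_1\big)+(a-1)\big(\|z-c\|^2-v_4\big)\Big].\tag{10}$$
On the set in part i), this is at least $\mathrm{KL}$. That set thus has $P$-probability at most $e^{-\mathrm{KL}}$, which proves i).

Since $\sigma_j^2\le1/\gamma$, both squared norms have $G$-variance at most
$$(2V+16\|m\|^2)/\gamma=O(V^2/\log n).$$
Let $E$ be the set where both are within $V(\log n)^{-1/4}$ of their means. Then $G(E)\to1$. Take $Q_n=G(\cdot\mid E)$. Its support is as required, and (10) gives $Q_n\le n^{\theta+o(1)}P$.

By the Cauchy–Schwarz inequality, the barycentre of $Q_n$ is within $\sqrt{VG(E^c)}/G(E)=o(\sqrt V)$ of $x+m$. Hence $\Phi(Q_n)\sim v_1+\|m\|^2=v_2$. Finally, for 1-Lipschitz $F$, the Poincaré inequality gives
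$$\operatorname{Var}_{Q_n}F\le\frac{\operatorname{Var}_GF}{G(E)}\le\frac2\gamma=o(\varrho_n^2).\qquad∎$$

For the last two proofs, put $d=\lceil(\log n)^{2-1/\alpha}\rceil$ and let $\Pi_d$ be the projection on the first $d$ coordinates. Since $r_n^2\asymp(\log n)^{1-\alpha}$,
$$\|(I-\Pi_d)x\|\asymp r_n^{2-1/\alpha},\qquad\sqrt{\lambda_d\log n}\asymp r_n^2,\qquad r_n^2\sqrt{d/\log n}\asymp r_n^{2-1/\alpha}.\tag{11}$$

**Proof of Lemma 6.** Let $e$ be the unit vector in the direction of $(I-\Pi_d)x$. The variables $\langle e,X_i\rangle$ are centred Gaussian with variance at most $\lambda_d$. So, with probability at least $1-2/n$,
$$\max_i|\langle e,X_i\rangle|\le2\sqrt{\lambda_d\log n}\le Cr_n^2 .$$

Choose $\gamma$ with $\alpha N(\gamma)=10\log n$. Then $\gamma r_n^2\asymp\log n$, so we can fix $\varepsilon>0$ such that $s=\varepsilon r_n$ satisfies $\gamma s^2\le2\log n$. By (6) and (9), for large $n$ and every $c$,
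$$P(B(c,s))\le e^{\gamma s^2/2}\prod_j(1+\gamma\lambda_j)^{-1/2}\le n^{-3}.$$
Hence, with probability tending to one, the points $x,X_1,\dots,X_n$ are more than $s$ apart.

On these two events, define
$$F(z)=\sin\langle e,z\rangle-\sum_{i=1}^n\sin\langle e,X_i\rangle\,\frac{\psi_{s/3}(\|z-X_i\|)}{\psi_{s/3}(0)} .$$
The terms of the sum have disjoint supports, none containing $x$, and $\psi_{s/3}(0)=s^2/36$. So $|F|\le2$, and $\nabla F$ has Lipschitz constant at most $1+36C/\varepsilon^2$. Moreover $F(X_i)=0$ for every $i$, while by (11),
$$F(x)=\sin\|(I-\Pi_d)x\|\asymp r_n^{2-1/\alpha}.$$
For a small fixed $\varepsilon'>0$, the hazards $\Lambda/2\pm\varepsilon'F$, constant in time, have the required properties. ∎

**Proof of Lemma 7.** Let $G_0$ be the law $G$ in the proof of Lemma 5, with $a=1$. Its density $p_0$ is proportional to $e^{-\gamma\|z-x\|^2/2}$. By (6) and (9), we can fix $\theta>0$ so small that $p_0\le n^{1/4}$ for large $n$.

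Put $\eta=\frac15\sqrt{(\log n)/d}$. Let $G_1$ be the translate of $G_0$ by $-\eta\Pi_dm$, and let $p_1=dG_1/dP$. Under $G_k$, the vector $z-x$ has mean $m^{(k)}=m-k\eta\Pi_dm$ and second moment $O(r_n^2)$. The squared Cameron–Martin norm of the translation is
$$\eta^2\sum_{j\le d}\frac{m_j^2}{\sigma_j^2}\le\eta^2\sum_{j\le d}\frac{x_j^2}{\lambda_j}\le\frac2{25}\log n$$
for large $n$. Hence $\int(dG_1/dG_0)^4dG_0\le n^{12/25}$.

Let $F(z)$ be any of $1$, $z-x$ and $\|z-x\|^2$. The Cauchy–Schwarz inequality gives
$$\int p_k^2\|F\|^2dP\le n^{1/4}\int\Big(\frac{dG_k}{dG_0}\Big)^2\|F\|^2dG_0\le Cn^{1/2}.$$
By the inequalities of Chebyshev and Markov, with probability tending to one, for $k=0,1$ and these three functions,
$$\Big\|\frac1n\sum_ip_k(X_i)F(X_i)-\int F\,dG_k\Big\|\le n^{-1/5},\qquad\frac1{n^2}\sum_ip_k(X_i)^2\le n^{-2/5}.\tag{12}$$
This event does not depend on the hazard. Fix curves for which it holds, and let $\pi_k$ be the probability with masses proportional to $p_k(X_i)$ at the points $X_i$.

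Define $\widehat h_k$ by (1), with these weights and $h_T=r_n^2$. By (7), (8) and (12), the conditional mean of
$$\Big|\widehat h_k-\frac{\int fS\,d\pi_k}{\int S\,d\pi_k}\Big|$$
is $O(n^{-1/5}/h_T+h_T)=O(r_n^2)$. Also $|\operatorname{Cov}_{\pi_k}(f,S)|\le C\int\|z-x\|^2d\pi_k=O(r_n^2)$. Taylor's inequality and (12) therefore give
$$\frac{\int fS\,d\pi_k}{\int S\,d\pi_k}=f(x)+\langle\nabla f(x),m^{(k)}\rangle+O(r_n^2).$$
Consequently, the estimator $\widehat h_0+(\widehat h_1-\widehat h_0)/\eta$ has conditional error at most
$$C\|(I-\Pi_d)m\|+Cr_n^2/\eta .$$
Since $|m_j|\le|x_j|$, both terms are $O(r_n^{2-1/\alpha})$ by (11). ∎
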